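# Time-Local Online Algorithms for Finite Task Systems: Computability and a Gap Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-local online algorithm chooses each output from the last $T$ inputs, possibly with the help of a clock. For a fixed horizon $T$, the best clockless algorithm can be found by exhaustive search. Such a search does not reveal what longer horizons could achieve.

We determine the power of all horizons at once, for deterministic algorithms and task systems with finitely many states and inputs and with finite, nonnegative rational costs. This class includes the min-sum local optimization problems with finite alphabets and such costs. With or without a clock, the infimum of the competitive ratio over all horizons is rational or infinite, and it is computable. It is also decidable whether a given rational ratio is achieved at some horizon.

When the infimum is finite, the trade-off between locality and competitiveness has a gap. Either the infimum is attained at a computable horizon, or horizon $T$ loses $\Omega(1/T)$. The loss is always $O(1/T)$ with a clock and $O(\log^* T/T)$ without one, and both bounds are tight. As a case study, we show that on every finite network with integer costs, clockless time-local algorithms for file migration approach the optimal ratio of deterministic full-history algorithms.

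## 1 Introduction

Pacut, Parham, Rybicki, Schmid, Suomela and Tereshchenko [15] introduced *time-local* online algorithms, which see only the $T$ latest inputs. Copies of such an algorithm agree after $T$ steps without communicating, and any past decision can be recomputed from a short piece of the input. They asked which problems admit competitive time-local algorithms, how the ratio improves with $T$, and how much a clock helps.

Their synthesis method handles one horizon at a time. If it fails to reach a target ratio, the next horizon might still succeed. In this work, we remove this uncertainty for finite task systems.

**The Obstacle: Inputs That Cost Nothing.** The standard way to forget is to restart a full-history algorithm and charge each restart to the offline optimum. This fails when long stretches of input can be served for free, as in caching and file migration. Such a stretch erases the algorithm's memory at no cost to the adversary.

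The effect depends on the problem. For caching, it rules out every finite ratio [15]. For file migration, we will see that it costs nothing in the limit.

Intermediate behavior also occurs. Take two states at distance $M>3$, and three tasks with service costs $(1,M)$, $(M,1)$ and $(0,0)$. A full-history algorithm can be 3-competitive [5]. A competitive time-local algorithm must eventually be in one fixed state after every $T$ null tasks, and the adversary then issues the task that is expensive there. The best time-local ratio is therefore $M$, which is achieved by never moving.

### 1.1 Model: Task Systems and Time-Local Algorithms

**Task Systems.** A *finite task system* consists of a finite input set $X$, a set $Q$ of $n$ states, and a cost function
$$w\colon Q\times X\times Q\to\{0,1,\dots,W\},\qquad W\ge1 .$$
Nonnegative rational costs reduce to this case by scaling. We regard $(p,x,q)$ as an edge from $p$ to $q$ with label $x$. For a word $u$, let $M_u(p,q)$ be the least cost of a walk from $p$ to $q$ with label $u$, and let $\mathrm{OPT}(u)=\min_{p,q}M_u(p,q)$.

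**Online Algorithms.** An online algorithm is a map $A\colon X^*\to Q$. Its cost $\mathrm{ALG}(u)$ is the cost of the walk formed by its values on the prefixes of $u$. For $c\ge1$, it is *$c$-competitive* if $\mathrm{ALG}(u)\le c\cdot\mathrm{OPT}(u)+\alpha$ for a constant $\alpha$ and all $u$. All algorithms in this paper are deterministic.

**Time-Local Algorithms.** An algorithm is *regular with horizon $T$* if $A(vu)=A(v'u)$ whenever $|u|=T$. It is *clocked with horizon $T$* if this holds whenever, in addition, $|v|=|v'|$.

Let $c_T^{\rm reg}$ and $c_T^{\rm clk}$ be the infima of the competitive ratios in these two classes. They are nonincreasing in $T$, and we call their limits $c_\infty^{\rm reg}$ and $c_\infty^{\rm clk}$ the *limit ratios*. We omit the superscript in statements that hold in each model. Constants in asymptotic notation depend on the task system.

### 1.2 Contributions

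**Synthesis Without a Bound on the Horizon.**

**Theorem 1.1.** *For every finite task system, $c_\infty^{\rm reg}$ and $c_\infty^{\rm clk}$ are rational or infinite, and they can be computed from the task system. In each model, given a rational $c\ge1$, one can decide whether a $c$-competitive time-local algorithm exists, and construct one if it does.*

In particular, it is decidable whether a finite task system has any competitive time-local algorithm, and whether a clock improves its limit ratio.

**The Landscape of Trade-Offs.**

**Theorem 1.2.** *Fix either model and a finite task system with $c_\infty<\infty$. One can compute $T_0$ and $\gamma>0$ such that exactly one of the following holds, and decide which:*

1. *Some algorithm with horizon $T_0$ is $c_\infty$-competitive.*
2. *$c_T\ge c_\infty+\gamma/T$ for all $T\ge1$.*

*Moreover, as $T\to\infty$, the excess $c_T-c_\infty$ is $O(1/T)$ in the clocked model and $O(\log^*T/T)$ in the regular model.*

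With a clock, the excess is thus either eventually zero or $\Theta(1/T)$. Rates such as $T^{-1/2}$, $T^{-2}$ and $2^{-T}$ occur in neither model. Section 6 shows that without a clock, both $\Theta(1/T)$ and $\Theta(\log^*T/T)$ occur. The iterated logarithm of distributed symmetry breaking therefore appears even with binary inputs and no identifiers.

**File Migration.** Pacut et al. give a 6-competitive regular algorithm for two nodes, and they synthesize a 3-competitive one for migration cost $d=1$.

**Theorem 1.3.** *For file migration on any finite network with at least two nodes, integer distances and integer migration cost $d\ge1$, the limit ratio $c_\infty^{\rm reg}$ equals the optimal ratio of deterministic full-history algorithms.*

For two nodes, this gives ratio $3+O(\log^*T/T)$ for every such $d$.

**Techniques.** We equip an algorithm with an *account* that records its credit against the offline solutions. We then place a token on every account that the algorithm might hold. The algorithm can forget its past if all tokens can be steered online to a common account without going into debt.

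The number of accounts is not bounded in advance, and the two main arguments overcome this. First, on inputs that cost nothing, the credit of any time-local algorithm is governed by at most $n$ numbers, whatever its horizon and ratio (Section 4.1). Second, an excess of less than $\gamma/T$ can be rounded away (Section 5).

### 1.3 Prior Work on Forgetting and Decidability

**Time-Local Algorithms.** Besides synthesis for a fixed horizon, Pacut et al. [15, Theorem 3.1] show that clocked algorithms approach the full-history ratio in *bounded monotone games*. These games exclude long inputs of bounded cost. Their restart argument follows Ben-David et al. [3]. Colussi [9] uses a similar one for metrical task systems with positive service costs. Aminof, Kupferman and Lampert [1] study full-history algorithms through weighted automata.

**Distributed Algorithms on Paths.** Balliu et al. [2] show that the complexity of locally checkable problems on paths with inputs is decidable. Boudier et al. [6] classify local optimization problems on directed cycles without inputs, and ask about inputs. Our problems have both inputs and an objective. However, our model is online and our costs are finite, so we do not settle their question about the LOCAL model.

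**Sliding-Window Rules Without Costs.** Salo and Törmä [16] show that it is decidable whether a map between sofic shifts has a sliding-window right inverse. Van Gool, Marti and Sweering (see [13]) decide whether a finite labeled graph admits a homomorphism from some de Bruijn graph. This is time-local solvability of a problem with constraints and no objective.

Lemma 3.3 below combines a merging condition with a condition on periodic inputs, and we take this idea from that line of work. Markers go back to Krieger [14], and merging tokens two at a time goes back to Černý [7]. The new difficulty here is the comparison with the offline optimum, which makes the underlying graph infinite and dependent on the unknown ratio.

## 2 Task Systems, Free Words and Markers

### 2.1 Encoding Problems as Task Systems

**Local Optimization Problems.** A min-sum local optimization problem [15] charges $v(x_{i-r},\dots,x_i,y_{i-r},\dots,y_i)$ at step $i$, where the output $y_i$ is chosen before $x_i$ is seen. Assume that the alphabets are finite and that $v$ is finite, nonnegative and rational.

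Let the state after step $i$ be $(x_{i-r+1},\dots,x_i;\,y_{i-r+1},\dots,y_{i+1})$. An edge that shifts this tuple consistently with its label gets the corresponding cost $v$. Every other edge costs $(r+1)\max v$.

From any walk, we obtain a solution by reading the last entry of each state. An inconsistent edge affects the costs of at most $r+1$ steps, so the solution costs no more than the walk, up to a constant for the first steps. Hence competitive ratios are preserved in both directions, and horizons change by at most $r$.

**Metrical Task Systems.** Here $w(p,x,q)$ is the distance from $p$ to $q$ plus the cost of serving $x$ in $q$. Infinite service costs may be allowed, provided that every task has a feasible state. Replace them by the largest finite service cost plus twice the diameter. An infeasible state can then be replaced, at no loss, by a fixed feasible state for the current task. This covers caching and the $k$-server problem on a finite rational metric.

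### 2.2 Free Words

An edge is *free* if it lies on a closed walk of cost zero. A word is *free* if it labels a walk of free edges. Let $\mathcal Z$ be the set of free words. Every walk of free edges is part of a closed walk of free edges. Thus factors of free words are free, and nonempty free words extend to longer free words on both sides.

**Lemma 2.1.**

1. *$\mathrm{OPT}(uv)\ge\mathrm{OPT}(u)+\mathrm{OPT}(v)$. For nonempty $u$, all entries of $\bar M_u:=M_u-\mathrm{OPT}(u)$ lie in $\{0,\dots,2W\}$.*
2. *A walk of length $m$ without $k$ consecutive free edges costs at least $\lfloor m/(nk)\rfloor$.*
3. *If $y^n$ is free, then all powers of $y$ are free.*

*Proof.* For (1), split an optimal walk, or change its two end states. For (2), a zero-cost walk has at most $n-1$ edges that are not free, since each of them leaves a strongly connected component of the zero-cost edges. So a zero-cost walk of length $nk$ has $k$ consecutive free edges. For (3), a walk labeled $y^n$ repeats a state at two multiples of $|y|$. ∎

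The matrix $\bar M_u$ and a letter $x$ determine both $\bar M_{ux}$ and $\mathrm{OPT}(ux)-\mathrm{OPT}(u)$. The matrices $\bar M_u$ therefore form a finite automaton that computes $\mathrm{OPT}$.

### 2.3 Markers

Fix a power of two $K$, and pad the input on the left with copies of a fixed letter. A time is *periodic* if the last $3K$ letters have a period of length at most $K$. Its *root* is the lexicographically least rotation of the shortest period. The root is a primitive word, that is, not a proper power.

By the theorem of Fine and Wilf [12], a word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$. Hence, if two periodic times are at most $K$ apart, all times between them are periodic with the same root.

**Lemma 2.2.** *There are a computable $R=O(K\log^*K)$, with $R\ge3K$, and a rule that decides from the last $R$ letters whether to mark the current time, such that:*

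1. *marked times are at least $K$ apart;*
2. *if $t$ is not periodic, then some time in $[t,t+R]$ is marked.*

*Proof.* We first allow the rule to look in both directions. Let $S_0$ be the set of nonperiodic times, and color each by its last $3K$ letters. Two such times at distance at most $K$ get different colors.

For $j=1,\dots,\log_2K$, join two times of $S_{j-1}$ if their distance is less than $2^j$, and let $S_j$ be a maximal independent set of this graph. Times in $S_{j-1}$ are at least $2^{j-1}$ apart, so the graph is a union of properly colored directed paths. The Cole–Vishkin algorithm [8] finds $S_j$ in $O(\log^*|X|^{3K})=O(\log^*K)$ rounds, each of range $2^j$.

Membership in the final set $S$ thus depends on a radius $R_0=O(K\log^*K)$, where we take $R_0\ge3K$. Times in $S$ are at least $K$ apart, and each time in $S_0$ is within $2K$ of $S$. Mark $t$ if $t-R_0\in S$, and let $R=2R_0+1$. ∎

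## 3 Time-Local Algorithms as Couplings

In this section, $c\ge1$ is rational, and $\mathcal L$ is either $X^*$ or $\mathcal Z$. An algorithm *forgets on $\mathcal L$*, with horizon $T$ and period $P$, if
$$A(vuz)=A(v'uz)\quad\text{for all }u\in\mathcal L\cap X^T,\ z\in X^*,\text{ and }v,v'\text{ with }|v|\equiv|v'|\pmod P .$$
An algorithm that forgets on $X^*$ is time-local, and it is regular if $P=1$.

### 3.1 Accounts and Regions

An *account* is a pair $(s,\varphi)$ of a state $s$ and a vector $\varphi\in\mathbb R^Q$ of *balances*. Its *level* is $\min\varphi$, and its *spread* is $\max\varphi-\min\varphi$. It *dominates* $(s,\psi)$ if $\varphi\ge\psi$ coordinatewise.

A move from $(s,\varphi)$ to $(s',\varphi')$ on letter $x$ is *legal* if
$$\varphi'(q)\le\min_p\bigl(\varphi(p)+c\,w(p,x,q)\bigr)-w(s,x,s')\quad\text{for all }q .$$
The move *pays* $w(s,x,s')$. It is *greedy* if equality holds for all $q$. Raising the source or lowering the target preserves legality.

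After legal moves along a word $u$, the final balances $\varphi'$ satisfy
$$\varphi'(q)\le\min_p\bigl(\varphi(p)+c\,M_u(p,q)\bigr)-(\text{total paid}),\tag{1}$$
with equality if all moves are greedy. So an algorithm that maintains an account by legal moves, with nonnegative balances, is $c$-competitive.

Conversely, let $A$ be $c$-competitive with an integer additive constant $\alpha$. Define
$$h(v)=\Bigl(A(v),\ q\mapsto\alpha+c\min_pM_v(p,q)-\mathrm{ALG}(v)\Bigr).\tag{2}$$
The move from $h(v)$ to $h(vx)$ is greedy. The spread of $h(v)$ is at most $cW$, and its balances are nonnegative multiples of $1/b$, where $b$ is the denominator of $c$.

**Regions and Tokens.** A *region* of period $P$ is a family $(H_t)_{t\in\mathbb Z/P}$ of nonempty sets of accounts such that:

- all balances are nonnegative;
- each $H_t$ is upward closed under domination;
- on every letter, every account of $H_t$ has a legal move into $H_{t+1}$.

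For each *phase* $t$, account and letter, we fix one such move as the *default move*. A *token* is an account that is moved online, by legal moves, inside the region. All tokens read the same input.

A goal can be *forced on $\mathcal L$* if, for some $k$, a strategy achieves it within $k$ steps on every word in $\mathcal L\cap X^k$. If the input leaves $\mathcal L$, the tokens make default moves. Since $\mathcal L$ is closed under factors, such strategies can be run one after another.

The region is *mergeable on $\mathcal L$* if any two tokens of the same phase can be forced to the same account. A *coupling on $\mathcal L$ of length $K$* is a strategy for tokens placed on all accounts of $H_0$, under which they all coincide after every word in $\mathcal L\cap X^K$. Couplings can be lengthened by default moves.

### 3.2 From Algorithms to Regions

**Lemma 3.1.** *Let $A$ be a $c$-competitive time-local algorithm with horizon $T\ge1$. There are $P\ge1$ and accounts $h_t(u)$, for $t\in\mathbb Z/P$ and $u\in X^T$, with nonnegative balances and spread at most $cW$, such that the following holds. If $u'$ consists of the last $T$ letters of $ux$, then the move from $h_t(u)$ to $h_{t+1}(u')$ on $x$ is legal. If $A$ is regular, we can take $P=1$.*

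*Proof.* For $t\ge T$, let $h_t(u)$ be the coordinatewise minimum of the accounts (2) over all $v\in X^t$ ending in $u$. These accounts have the same state, and taking minima preserves legality and the bound on the spread.

By Dickson's lemma, there are $t<t'$ such that $h_{t'}(u)$ dominates $h_t(u)$ for all $u$. Redirect the moves that enter time $t'$ to time $t$, and let $P=t'-t$. If $A$ is regular, instead take the minimum over words $v$ of all lengths. ∎

We call these accounts a *certificate*. Their upward closures form a region. A token that dominates $h_t(u)$ can *follow the certificate*, and after $T$ steps its account no longer depends on $u$. So this region is mergeable on $X^*$.

The period $P$ is not bounded. The next lemma lets us shorten it.

**Lemma 3.2.** *Let $(H_t)$ be a region that is mergeable on $\mathcal L$, indexed periodically by $t\in\mathbb Z$. Suppose that, for some $t_0$ and $P'\ge1$, every token can be forced on $\mathcal L$ to be in $H_{t_0}\cap H_{t_0-P'}$ at phase $t_0$. Then the sets $H'_j=\bigcup_{t\equiv j\ (\mathrm{mod}\ P')}H_t$ form a region of period $P'$ that is mergeable on $\mathcal L$.*

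*Proof.* The sets clearly form a region. Two tokens in $H'_j$ lie in $H_t$ and $H_{t+kP'}$ for some $t$ and $k\ge0$. Move each in the original region, according to its own phase. Force the second token into $H_{t_0}\cap H_{t_0-P'}$ at phase $t_0$, and then subtract $P'$ from its phase. After $k$ repetitions, the phases agree and the tokens can be merged. ∎

### 3.3 From Couplings to Algorithms

In a region $H$ of period 1, call a word $y$ *$m$-attracting* if there is an account $g_y\in H$ with two properties. A token can move from $g_y$ to $g_y$ along $y$, and every token can move to $g_y$ along $y^j$ for some $j\le m$.

**Lemma 3.3.** *Suppose that a region of period $P$ has a coupling on $\mathcal L$ of length $K$.*

1. *If $P$ divides $K$, then some $c$-competitive algorithm forgets on $\mathcal L$ with horizon $2K$ and period $K$.*
2. *Suppose that $P=1$, that $K$ is a power of two, and that every primitive word of length at most $K$ whose powers all lie in $\mathcal L$ is $m$-attracting. Then some $c$-competitive algorithm forgets on $\mathcal L$ with period 1 and horizon $2R+(m+n+5)K$, where $R$ is as in Lemma 2.2.*

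*Proof.* Both algorithms maintain a token, so they are $c$-competitive. To *run the coupling* means to move, for $K$ steps, as the token of the coupling that starts at the current account.

For (1), run the coupling in consecutive blocks of length $K$. A factor of length $2K$ contains a complete block. If the factor is in $\mathcal L$, the account after that block depends only on the block.

For (2), the algorithm is *idle*, *coupling* or *descending*, according to the following rules.

- At each marked time, it runs the coupling and then becomes idle. These runs do not overlap.
- Suppose it is idle at an unmarked periodic time with root $y$, the input ends in $y$, and all powers of $y$ lie in $\mathcal L$. Then it starts a *descent*: it walks to $g_y$ and repeats a fixed closed walk labeled $y$. The descent ends at a marked time, or when the input deviates from $yy\cdots$.
- While idle, it makes default moves.

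Consider two histories that end in the same word $u\in\mathcal L$ of length $T=2R+(m+n+5)K$, and count time from the start of $u$. From time $R$ on, they have the same marks, periodic times and roots. It suffices to find a time in $[R,T]$ at which the two runs have the same account and the same activity, since they agree forever after that.

If some $t\in[R,T-K]$ is marked, then $t+K$ is such a time.

Otherwise, all times in $[R,R+(m+n+4)K]$ are unmarked and periodic, with a common root $y$. Since $y^n$ is a factor of $u$, all powers of $y$ lie in $\mathcal L$. A coupling, or a descent for another root, ends by time $R+3K$. So both runs are descending for $y$ by time $R+4K$, and both are on its closed walk $mK$ steps later. They are at the same position of this walk because $y$ is primitive. ∎

## 4 Computing the Limit Ratio

We show that the limit ratio is determined by algorithms that forget only on free words, and do so within a fixed number of steps.

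### 4.1 Forgetting on Free Words Takes Bounded Time

**Theorem 4.1.** *From a finite task system, one can compute $K_0$ and $P_0$ such that the following holds for every rational $c\ge1$. If a $c$-competitive clocked time-local algorithm exists, then some $c$-competitive algorithm forgets on $\mathcal Z$ with horizon $K_0$ and period $P_0$. If a regular one exists, the period can be taken to be 1.*

*Proof.* If there are no free edges, the claim is vacuous. Otherwise, take a certificate $h_t(u)$ with horizon $T$ and period $P$, and consider its region. Write $\varphi_t(u,q)$ for the balance of $h_t(u)$ at $q$.

**Step 1: at most $n$ numbers.** Consider pairs $(t,\omega)$, where $t\in\mathbb Z/P$ and $\omega$ is a walk of $T$ free edges. If $\omega$ has label $u$ and ends in $q$, the *value* of the pair is $\varphi_t(u,q)$. A *transition* increments $t$, appends a free edge to $\omega$, and deletes its first edge.

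By legality, a transition lowers the value by at least what the certificate pays. Every transition lies on a cycle of transitions: extend the $T+1$ edges to a closed walk of free edges and go around it $P$ times. Hence transitions preserve the value, and the certificate pays nothing on letter $x$ from $h_t(u)$ whenever $ux$ is free.

Fix a simple cycle in each strongly connected component of the free edges. From any pair, transitions lead to a pair with $t=0$ whose walk runs along one of these cycles. There are at most $n$ such pairs. So the set $\Gamma_0$ of values has at most $n$ elements. Define
$$\Gamma=\{\beta+ck:\beta\in\Gamma_0,\ k\in\{0,\dots,2W\}\},\qquad F=Q\times\Gamma^Q .$$
Then $|F|\le N_0:=n\,(n(2W+1))^n$.

**Step 2: every token can reach $F$.** Let a token move greedily through the states of the certificate along a free word $z_1z_2$, where $|z_1|=T$ and $|z_2|\ge(2W+1)nT$. Let $t$ be the final phase, $u$ the last $T$ letters, and $\psi$ the token's final balances. We claim that for each $q$,
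$$\text{the interval }[\varphi_t(u,q),\,\psi(q)]\text{ contains an element of }\Gamma.\tag{3}$$

The token always dominates the certificate's account, and it pays nothing on $z_2$. By (1), $\psi(q)$ equals the token's balance at some $p$ after $z_1$, plus $c\,M_{z_2}(p,q)$. Take a walk that attains $M_{z_2}(p,q)$. It costs at most $2W$, so by Lemma 2.1 it has $T$ consecutive free edges.

At the time and state where these edges end, the certificate's balance is some $\beta\in\Gamma_0$. Let $k\le2W$ be the cost of the rest of the walk. By (1), the token's balance at that time and state is at most $\psi(q)-ck$. It is also at least $\beta$. Applying (1) to the certificate gives $\varphi_t(u,q)\le\beta+ck$. Thus $\beta+ck$ proves (3).

For free $u\in X^T$, let $f_t(u)$ be $h_t(u)$ with each balance rounded up to $\Gamma$. This is well defined by (3), since $u$ ends arbitrarily long free words. The account $f_t(u)$ lies in $F\cap H_t$, and by (3) the token may make its last move to it. So, for every $t$, every token can be forced on $\mathcal Z$ to be in
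$$F_t=\{f_t(u):u\in\mathcal Z\cap X^T\}$$
at phase $t$.

Two of the sets $F_0,\dots,F_{2^{N_0}}$ are equal. Lemma 3.2 now gives a region of period $P'\le2^{N_0}$ that is mergeable on $\mathcal Z$, and in which every token can be forced into $F$. In the regular case, we keep the original region, with $P'=1$.

**Step 3: bounded time.** Consider forcing one token into $F$, or merging two tokens. The region is upward closed, so we may assume that all moves except the last are greedy. View such a strategy as a finite tree of free words, and take one with the fewest nodes.

The *signature* of an inner node $z$ other than the root consists of the states of the tokens, the matrix $M_z$, the phase, and the set of states in which a walk of free edges labeled $z$ can end. The number of signatures is at most
$$N_1=n^2(2W+1)^{n^2}2^{N_0+n}.$$

Suppose that inner nodes $z$ and $zz'$ have the same signature, with $z'$ nonempty. Then they have the same free continuations. By (1), the tokens at $z$ dominate those at $zz'$, because they have paid no more. We could therefore use the subtree of $zz'$ at $z$, contradicting minimality. So both goals can be forced in $N_1+1$ steps.

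In the regular case, let $y$ be a nonempty word whose powers are all free, and let $u$ be the last $T$ letters of $y^T$. By following the certificate, every token reaches $h_0(u)$ along $y^T$, and $h_0(u)$ returns to itself along $y$. Removing repeated signatures at multiples of $|y|$ shows that $y$ is $(N_1+1)$-attracting.

**Step 4: the coupling.** Force all tokens into $F$, and let each make default moves once it arrives. After $N_1+1$ steps on a free word, a token's account is determined by the input and by where and when the token arrived. So at most $N_0(N_1+2)$ distinct accounts remain.

Merge these two at a time, while the others make default moves. This gives a coupling on $\mathcal Z$ of length at most $(N_1+1)(1+N_0(N_1+2))$, a bound independent of $c$, $T$ and $P$. Lengthen it to a fixed multiple of $(2^{N_0})!$ in the clocked case, and to a fixed power of two in the regular case. Lemma 3.3 completes the proof. ∎

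### 4.2 Synthesis of Algorithms That Forget on Free Words

**Lemma 4.2.** *Given $K$ and $P$, the infimum of the competitive ratios of algorithms that forget on $\mathcal Z$ with horizon $K$ and period $P$ is computable. If finite, it is rational and attained.*

*Proof.* Call time $t$ a *checkpoint* if the last $K$ letters form a free word $u$. Its *type* is $(t\bmod P,u)$. Time 0 is a checkpoint with a type of its own. The *position* of a run consists of:

- the type of the latest checkpoint;
- the current time modulo $P$, the last (up to) $K$ letters, and the current state;
- the matrix $\bar M_z$, where $z$ is the input since the latest checkpoint.

Call an algorithm *positional* if its next state depends only on its position and the next letter, and its state at a checkpoint depends only on the type. Positional algorithms forget on $\mathcal Z$ with horizon $K$ and period $P$.

There are finitely many positional algorithms, and each is a finite automaton. Such an automaton is $c$-competitive exactly when every reachable cycle in its product with the task system has algorithm cost at most $c$ times offline cost (compare [15, Theorem 7.1]). So its best ratio is computable, and it is either infinite or rational and attained.

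It remains to turn a $c$-competitive algorithm $A$ of the given class, for rational $c$, into a $c$-competitive positional algorithm. For each type $\tau$, let $g_\tau$ be the coordinatewise minimum of the accounts (2) over all histories that end at a checkpoint of type $\tau$. After all these histories, $A$ has the same state and the same future behavior.

Start from $g_\tau$ and follow $A$ greedily until the next checkpoint. Greedy moves commute with minima. Hence the balances stay nonnegative, and at the next checkpoint, of type $\tau'$, the account dominates $g_{\tau'}$.

By (1), any two accounts obtained in this way at the same position differ by a constant vector. For each position that occurs, choose a continuation with the lowest account. One exists because balances are nonnegative multiples of $1/b$. In that position, the new algorithm answers each letter as $A$ does after the chosen continuation.

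The new algorithm can hold the lowest account of its position at all times, moving to $g_{\tau'}$ at checkpoints of type $\tau'$. These moves are legal, so it is $c$-competitive. ∎

### 4.3 Periodic Inputs

For a nonempty word $y$, define
$$\kappa(y)=\min_qM_y(q,q),\qquad\lambda(y)=\lim_{k\to\infty}\mathrm{OPT}(y^k)/k .$$
Here $\lambda(y)$ is the minimum cycle mean of $M_y$. Both quantities are invariant under rotation of $y$, and $\mathrm{OPT}(y)\le\lambda(y)\le\kappa(y)$.

Let $\rho$ be the least $c\ge1$ such that $\kappa(y)\le c\lambda(y)$ for all $y$, or $\infty$ if there is none. On input $yy\cdots$, a regular algorithm eventually repeats a closed walk labeled $y$. Hence $c_\infty^{\rm reg}\ge\rho$.

**Lemma 4.3.** *The number $\rho$ is computable, and it is rational or infinite.*

*Proof.* The differences $\kappa(y)-\mathrm{OPT}(y)$ and $\lambda(y)-\mathrm{OPT}(y)$ are rational and depend only on $\bar M_y$. Among words with a given matrix $\bar M_y$, the strongest constraint on $c\ge1$ therefore comes from one with the least $\mathrm{OPT}(y)$. A shortest-path computation in the automaton of Section 2.2 finds it. Only finitely many linear constraints remain. ∎

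### 4.4 Time-Local Algorithms from Algorithms That Forget on Free Words

**Lemma 4.4.** *Let $A$ be $c$-competitive and forget on $\mathcal Z$ with horizon $k\ge1$ and period $P$. Then $c_T^{\rm clk}\le c+O(1/T)$. If $P=1$ and $c\ge\rho$, then $c_T^{\rm reg}\le c+O(\log^*T/T)$. The constants may depend on $A$.*

*Proof.* To *restart* $A$ means to continue it from the empty history.

**With a clock.** Divide time into blocks of length $L\ge nk$, where $P$ divides $L$. Restart $A$ at the end of each block that has no free factor of length $k$. The last complete block either causes a restart or makes $A$ forget, so this algorithm has horizon $2L$.

By Lemma 2.1, there are at most $\mathrm{OPT}/\lfloor L/(nk)\rfloor$ restarts. Each piece $z$ between restarts costs at most $c\cdot\mathrm{OPT}(z)+\alpha+W$. Summing over the pieces gives ratio $c+O(1/L)$.

**Without a clock.** Apply Lemma 2.2 with a power of two $K\ge nk$. Call a time $t\ge3K$ *dense* if the last $3K$ letters have no free factor of length $k$. Restart $A$ at every dense time that is marked or periodic.

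At a dense periodic time with root $y$, output the appropriately aligned state of a fixed closed walk labeled $y$ of cost $\kappa(y)$. At all other times, output the state of $A$.

This algorithm is regular with horizon $2R+6K$. Indeed, let $t\ge2R+6K$. If a restart occurs in $[t-R-3K,t]$, then the latest restart is visible. Otherwise, some time in $[t-R,t]$ is marked or periodic without being dense. Then $A$ has read a visible free factor of length $k$ since its latest restart, and its state does not depend on the earlier input.

To bound the cost, cut the input at all dense marked times, and at both ends of each maximal interval of dense periodic times. Two dense periodic times at most $K$ apart belong to the same such interval. So a block of $K$ consecutive times has at most three cuts. If it has any, the preceding block has no free factor of length $k$. The number of cuts is thus at most $3\,\mathrm{OPT}/\lfloor K/(nk)\rfloor$.

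On each piece $z$, apart from its two end states, the algorithm follows either a fresh run of $A$ or the closed walk for one root $y$. In the first case, it pays at most $c\cdot\mathrm{OPT}(z)+\alpha+2W$.

In the second case, write $z=\tilde y^jz'$, where $\tilde y$ is a rotation of $y$ and $|z'|<|y|$. The part $\tilde y^j$ costs
$$j\kappa(y)\le cj\lambda(y)\le c\bigl(\mathrm{OPT}(\tilde y^j)+2W\bigr),$$
since $j\lambda(y)=\lambda(\tilde y^j)\le\kappa(\tilde y^j)$ for $j\ge1$. On $z'$, the algorithm follows a subwalk of a cheapest closed walk. This subwalk is cheapest between its ends, so it costs at most $\mathrm{OPT}(z')+2W$.

Each piece therefore costs at most $c\cdot\mathrm{OPT}(z)+O(1)$, with a constant independent of $K$. The ratio is $c+O(1/K)$ at horizon $O(K\log^*K)$. ∎

Let $f^{\rm clk}$ and $f^{\rm reg}$ be the values of Lemma 4.2 for the parameters $(K_0,P_0)$ and $(K_0,1)$, respectively.

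**Theorem 4.5.** *For every finite task system,*
$$c_\infty^{\rm clk}=f^{\rm clk},\qquad c_\infty^{\rm reg}=\max\{f^{\rm reg},\rho\}.$$
*These numbers are computable, and they are rational or infinite. When they are finite, the upper bounds on the excess in Theorem 1.2 hold.*

*Proof.* Theorem 4.1 and the inequality $c_\infty^{\rm reg}\ge\rho$ give the lower bounds. For the upper bounds and the rates, apply Lemma 4.4 to an optimal algorithm from Lemma 4.2. Computability and rationality follow from Lemmas 4.2 and 4.3. ∎

## 5 The Gap Theorem

We now show that an algorithm with a small enough excess can be turned into one with no excess and a bounded horizon.

**Theorem 5.1.** *Fix either model and a finite task system with $c=c_\infty<\infty$. One can compute $T_0$ and $\gamma>0$ with the following property. If $c_T<c+\gamma/T$ for some $T\ge1$, then some $c$-competitive algorithm forgets on $X^*$ with horizon $T_0$ and period at most $T_0$. In the regular model, the period is 1.*

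*Proof.* Let $b$ be the denominator of $c$, and let $D=(c+1)W+1$. A *grid account* is an account whose balances are multiples of $1/b$. Let $F$ be the set of grid accounts with balances in $[0,5D]$, and let $N=2^{|F|}$. Let $N'$ be the number of grid accounts with balances in $[0,7D]$. Choose a power of two $K\ge1+|F|(NN'^2+1)$, and set
$$\Lambda=(n+3)K,\qquad\gamma=\frac1{2bWN\Lambda}.$$

Legality refers to the ratio $c$ unless stated otherwise. Since a move pays at most $W$, we have the following rule.

> **Jump rule.** If the level of $h$ exceeds every balance of $h'$ by at least $W$, then on any letter $h$ can move to $h'$, and also to any account to which $h'$ can move.

**Step 1: rounding.** Choose a rational $\varepsilon\in(0,\gamma/T)$ such that some algorithm with horizon $T$ is $(c+\varepsilon)$-competitive. Take its certificate $h_t(u)$ for the ratio $c+\varepsilon$. Shift balances and phases so that the least balance in the certificate is $1/(2b)$ and occurs at phase 0.

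For $0\le i\le N\Lambda T$, obtain $g_i(u)$ from $h_i(u)$ by subtracting $i\varepsilon W$ from each balance and rounding down to a multiple of $1/b$.

The subtraction makes each move of the certificate legal for the ratio $c$. The rounding preserves legality, since it commutes with adding multiples of $1/b$. As $i\varepsilon W<1/(2b)$, all balances are nonnegative. Each $g_i(u)$ has spread at most $D$.

Let $e_i$ be an account of least level among the $g_i(u)$. Then $e_0$ has level 0. We claim that every $e_i$ has level at most $2D$. In the regular model, its level is 0.

In the clocked model, suppose that $e_i$ has level greater than $2D$. Start at $e_0$ and follow the rounded certificate for $i$ steps. Then jump to $e_0$ with all balances increased by 1, and repeat. This is a clocked time-local algorithm with
$$\mathrm{ALG}(v)\le c\cdot\mathrm{OPT}(v)-|v|/(i+1)+O(1).$$
For $c=1$, this contradicts $\mathrm{ALG}\ge\mathrm{OPT}$. For $c>1$, it gives a ratio below $c_\infty$, because $\mathrm{OPT}(v)\le W|v|$. This proves the claim.

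**Step 2: a region for the exact ratio.** Let $G_i$ consist of all accounts that dominate some $g_i(u)$ or have level at least $4D$. The balances of $e_i$ are at most $3D$. By the jump rule, an account of level at least $4D$ can make any move that $e_i$ can. So every account of $G_i$ can follow the rounded certificate.

Every account of $G_i$ dominates an account of $G_i\cap F$. Hence there are at most $N$ different sets $G_i$, and $G_{i_0}=G_{i_1}$ for two multiples $i_0<i_1$ of $\Lambda T$.

The sets $G_i$ with $i_0\le i<i_1$ form a region. It is mergeable on $X^*$: two tokens wait for phase $i_0$ and then follow the rounded certificate for $T$ steps. Among any $N+1$ consecutive phases, two have the same set. So Lemma 3.2 gives a mergeable region of period $P'\le N$.

In the regular model, $G_i\subseteq G_{i+1}$ for all $i$. Thus $G_i$ is constant on $[i_0,i_1]$, and we take this set as a region of period 1.

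In both models, each account of the region dominates an account of $F$ that belongs to the region at the same phase.

**Step 3: a short coupling.** Consider merging two tokens that start in $F$, with all moves but the last greedy. The tokens remain grid accounts, and after the first move they have spread at most $D$.

If one token reaches level $6D$, the tokens can merge in one more step: the other moves into $F$, and the first jumps onto it. Until then, all balances are at most $7D$. A smallest strategy tree does not repeat a phase and a pair of accounts along a branch. So merging takes at most $NN'^2+1$ steps, and we may let it end in $F$.

Now move all tokens into $F$, and merge them two at a time while keeping the others in $F$. This gives a coupling on $X^*$ of length $K$. In the clocked model, lengthen it to $P'K$ and apply Lemma 3.3(1).

**Step 4: periodic inputs.** In the regular model, it remains to show that every nonempty word $y$ with $|y|\le K$ is $m$-attracting, for a computable $m$.

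Let $u$ be the last $T$ letters of $y^T$. Starting at index $i_0$, every token can reach $g_{i_0+j|y|}(u)$ along $y^j$ whenever $T\le j|y|\le\Lambda T$. This range contains at least $n+2$ values of $j$. As $j$ grows, each of the $n$ balances changes at most once, because less than $1/b$ is subtracted in total. So two consecutive accounts are equal. This gives an account $g_y$ that every token can reach along a power of $y$, and a closed walk labeled $y$ through it.

If all accounts on this walk have level above $4D$, subtract a constant from their balances so that the least level is $4D$. The walk stays in the region and remains reachable. A legal move from level $\ell$ leads to balances at most $\ell+D$. Hence all balances on the walk are now at most $(K+4)D$.

It suffices to treat tokens that start in $F$. Let such a token move greedily toward $g_y$. If it reaches level $(K+5)D$, it jumps onto the closed walk. Until then, it holds grid accounts with balances in $[0,(K+6)D]$, and we can remove repetitions at multiples of $|y|$. So we may take $m$ to be one more than the number of these accounts. Lemma 3.3(2) completes the proof. ∎

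**Proof of Theorem 1.2.** By Theorem 5.1, if the second alternative fails, then the first holds. They clearly exclude each other. To decide between them, check the finitely many algorithms of horizon $T_0$ and period at most $T_0$, or period 1 in the regular model. Each is a finite automaton, so its ratio is computable as in Lemma 4.2. The upper bounds are in Theorem 4.5. ∎

**Proof of Theorem 1.1.** Compute $c_\infty$ by Theorem 4.5. If $c<c_\infty$, no algorithm exists. If $c>c_\infty$, Lemmas 4.2 and 4.4 construct one. If $c=c_\infty$, use the search from the preceding proof. ∎

## 6 Tightness of the Trade-Offs

In both examples below, every edge costs 1 or 2, and we call the use of an edge of cost 2 a *fault*. In both, $\mathrm{OPT}(u)=|u|$ for every word $u$.

**Theorem 6.1.** *There is a finite task system with $c_T=1+\Theta(1/T)$ in both models.*

*Proof.* Let $X=\{a,\#\}$ and $Q=\{\text{red},\text{blue},\text{gray}\}$. On $\#$, the edges into red cost 1. On $a$, the edges between red and blue and the loop at gray cost 1. All other edges cost 2.

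A regular algorithm can alternate colors from the latest $\#$ while it is visible, and output gray otherwise. It makes at most one fault per $T$ steps.

For the lower bound, take any clocked algorithm and any history $v$. The algorithm ends in the same state on $v\#a^{T+1}$ and on $v\#\#a^T$. Fault-free walks on these two continuations end in different colors. So the adversary can force a fault in every $T+2$ steps. ∎

The next proof adapts a Ramsey argument from distributed approximation [10]. Blocks of input bits play the role of identifiers.

**Theorem 6.2.** *There is a task system with two inputs and four states for which $c_T^{\rm clk}=1$ for all $T$, and $c_T^{\rm reg}=1+\Theta(\log^*T/T)$.*

*Proof.* Let $X=\{0,1\}$ and $Q=\{0,1,\text{red},\text{blue}\}$. The edge $(p,x,q)$ costs 1 if $\{p,q\}=\{\text{red},\text{blue}\}$, or if $p=x$ and $q\in\{0,1\}$. All other edges cost 2. To avoid faults, an algorithm must either alternate colors or predict its input.

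Alternating colors is a 1-competitive clocked algorithm. There are no free edges, so it vacuously forgets on $\mathcal Z$ with period 1. Also $\kappa(y)=\lambda(y)=|y|$ for all $y$, so $\rho=1$. Lemma 4.4 gives the upper bound.

For the lower bound, fix a regular algorithm with horizon $T$. Let $k\ge2$, and let $B$ be the least odd integer with $kB\ge T$. Order the *blocks* $\{0,1\}^B$ arbitrarily. An increasing sequence of $k+1$ blocks determines the algorithm's walk on the last block. Classify the sequence by whether this walk

1. has a fault,
2. is fault-free and stays in $\{0,1\}$,
3. is fault-free and starts at red, or
4. is fault-free and starts at blue.

By Ramsey's theorem with the Erdős–Rado bound [11], if $2^B$ exceeds a tower of twos of height $O(k)$, then there are $2k$ blocks whose increasing sequences of length $k+1$ all have the same class. This condition holds for $k=\lfloor\delta\log^*T\rfloor$, with a small constant $\delta>0$ and large $T$.

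The class is not 3 or 4, since $B$ is odd and consecutive blocks would start at different colors. It is not 2, since after the same $k$ blocks the algorithm cannot correctly predict two different next blocks. So the class is 1.

Repeating the $2k$ blocks in increasing order forces at least $k$ faults in every $2kB$ steps. Hence $c_T^{\rm reg}\ge1+1/(2B)=1+\Omega(\log^*T/T)$. ∎

## 7 Case Study: Online File Migration

Let $X=Q$ be the nodes of a finite network with an integer metric $\operatorname{dist}$, and let $d\ge1$ be an integer. The file serves a request and may then migrate, so
$$w(p,x,q)=\operatorname{dist}(p,x)+d\cdot\operatorname{dist}(p,q).$$
The free words are the powers of single letters. We use the result of Black and Sleator [4] that on a network with at least two nodes, no deterministic online algorithm has ratio below 3.

**Proof of Theorem 1.3.** Let $A$ be a $c$-competitive full-history algorithm, with $c$ rational. It suffices to show that $c_\infty^{\rm reg}\le c$.

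Take an optimal walk on a nonempty word $y$, and redirect its last migration to its first state. By the triangle inequality, this at most doubles the cost. So $\kappa(y)\le2\,\mathrm{OPT}(y)\le2\lambda(y)$, and $\rho\le2<c$. By Lemmas 3.3(2) and 4.4, we only need a region of period 1 that has a coupling on $\mathcal Z$ and in which every letter is $m$-attracting for some $m$.

Take the upward closure of the accounts $h(v)$ from (2), and fix a node $x$. For $j>2W$, every cheapest walk labeled $x^j$ between two given states has an edge that starts at $x$, since it costs at most $2W$. It follows that
$$M_{x^j}(p,q)=M_{x^j}(p,x)+d\cdot\operatorname{dist}(x,q).$$
So, if $A(vx^j)=x$, the account $h(vx^j)$ has the form $(x,\ \ell+cd\cdot\operatorname{dist}(x,\cdot))$ for some number $\ell$.

By (1), on any number of requests to $x$ after $v$, the algorithm pays at most the level of $h(v)$ plus $cW$. Each step that starts away from $x$ costs at least 1. Hence it reaches an account of the above form, within a time bounded in terms of the level of $h(v)$.

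Let $g_x$ be the lowest account of this form among all the $h(v)$. By the triangle inequality, the move from $g_x$ to itself on $x$ is legal.

A token whose level exceeds every balance of $g_x$ by at least $W$ can move to $g_x$ at once. Any other token dominates some $h(v)$ of bounded level, so it can follow $A$ and reach $g_x$ after boundedly many requests to $x$. Thus every letter is $m$-attracting for some $m$. On a free word, the first letter reveals $x$, and steering all tokens to $g_x$ is the required coupling. ∎

## 8 Conclusions

For finite task systems, the best deterministic time-local ratio can be computed without fixing the horizon, and it is decidable whether this ratio is attained. If it is finite and not attained, then horizon $T$ loses $\Theta(1/T)$ with a clock, and between $\Omega(1/T)$ and $O(\log^*T/T)$ without one.

Three questions remain open. Can the regular excess lie strictly between the orders $1/T$ and $\log^*T/T$? Do the results extend to arbitrary infinite costs, where the jump rule fails? Finally, our computable bounds are very large, and the exact complexity of finding the limit ratio is unknown.

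## References

1. B. Aminof, O. Kupferman, R. Lampert. Reasoning about online algorithms with weighted automata. *ACM Transactions on Algorithms* 6(2), 2010.
2. A. Balliu, S. Brandt, Y.-J. Chang, D. Olivetti, M. Rabie, J. Suomela. The distributed complexity of locally checkable problems on paths is decidable. *PODC*, 2019.
3. S. Ben-David, A. Borodin, R. Karp, G. Tardos, A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica* 11, 1994.
4. D. Black, D. Sleator. Competitive algorithms for replication and migration problems. Technical Report CMU-CS-89-201, 1989.
5. A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM* 39(4), 1992.
6. T. Boudier, F. Kuhn, A. Modanese, R. Stimpert, J. Suomela. Classification of local optimization problems in directed cycles. arXiv:2602.13046, 2026.
7. J. Černý. Poznámka k homogénnym experimentom s konečnými automatmi. *Matematicko-fyzikálny časopis* 14, 1964.
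8. R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70(1), 1986.
9. L. Colussi. Work function algorithm can forget history without losing competitiveness. arXiv:1203.4920, 2012.
10. A. Czygrinow, M. Hańćkowiak, W. Wawrzyniak. Fast distributed approximations in planar graphs. *DISC*, 2008.
11. P. Erdős, R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society* (3) 2, 1952.
12. N. Fine, H. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the AMS* 16, 1965.
13. S. van Gool. Unification for temporal logic via duality and automata. Conference abstract, *TACL*, 2024.
14. W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems* 2, 1982.
15. M. Pacut, M. Parham, J. Rybicki, S. Schmid, J. Suomela, A. Tereshchenko. Temporal locality in online algorithms. arXiv:2102.09413, 2021.
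16. V. Salo, I. Törmä. Category theory of symbolic dynamics. *Theoretical Computer Science* 567, 2015.
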